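\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsmath,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Rigidity of contraction norms for Filippov systems with curved analytic switching manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
contraction theory \sep incremental stability \sep Filippov systems \sep non-Euclidean norms \sep converse theorems
\end{keyword}

\begin{abstract}
We ask which norms can certify contraction of a bimodal Filippov system with analytic data and a connected switching manifold. The known jump condition leaves the norm free. We show that it holds in some norm only if it holds in a Euclidean one, in each of two cases: the manifold has two nonzero principal curvatures somewhere and the jump direction is not constant; or the normals and the jumps each span at least three dimensions, and one of them at least four. These hypotheses are sharp, and the borderline counterexample comes from a cubic form. In the first case, when normals and jumps span the state space and the tangent hyperplanes have dense union, we prove that incremental stability at a given rate under every periodic additive input is equivalent to a linear matrix inequality. This covers compact manifolds in $\R^n$, $n\geq3$, with nonvanishing jump. In either case, when normals and jumps span the state space and the jump is attractive but fails the Euclidean condition, arbitrarily small periodic errors in the state create unstable oscillations near any regular pseudo-equilibrium.
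\end{abstract}
\end{frontmatter}

\section{Introduction}
A system is incrementally stable when its trajectories approach one another, whatever their common limit may be \citep{angeli}. Contraction theory establishes this property by bounding a matrix measure of the Jacobian \citep{lohmiller,russo}. Much of its strength lies in the choice of the norm, since many models contract in the $\ell_1$- or $\ell_\infty$-norm and in no Euclidean norm. The same freedom makes a failed test inconclusive, because another norm might succeed.

In this paper, we consider Filippov systems, whose vector field jumps by $\Delta f$ across a switching manifold $\Sigma=\{H=0\}$ \citep{filippov}. \citet{pavlov} gave quadratic convergence conditions for the piecewise affine case. \citet{fiore} allowed nonlinear modes, a curved $\Sigma$ and an arbitrary norm. They require both modes to be contracting and the matrix $\Delta f\,\nabla H$ to have zero measure on $\Sigma$. This \emph{jump condition} has been used to design controllers \citep{control} and observers \citep{observer}, and was extended, in Euclidean norms, to several manifolds by \citet{liu}. These results are sufficient conditions. They do not tell us when a suitable norm exists, or what happens when there is none.

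We show that curvature of $\Sigma$ largely decides both questions. For analytic systems, outside an explicit and sharp list of degenerate types, the jump condition holds in some norm only if $\Delta f$ is parallel to the gradient of $H$ in a constant inner product (Theorem~\ref{thm:main}). Under further spanning hypotheses, a quadratic test is then necessary and sufficient for incremental stability under all periodic inputs, with the exact rate (Theorem~\ref{thm:lmi}). Theorem~\ref{thm:noise} shows that the obstruction can already be seen with arbitrarily small disturbances.

The jump condition says that certain oblique projections are nonexpansive. Such conditions are familiar from polyhedral Skorokhod problems \citep{dupuis,krejci}, where the projections are finite in number. A curved manifold gives a continuum of them. By the Blaschke--Kakutani theorem, a norm on $\R^n$, $n\geq3$, is Euclidean if \emph{every} hyperplane is the range of a nonexpansive projection \citep{kakutani}. The work closest to ours is its local version by \citet{ivanov}, who need only an \emph{open set} of hyperplanes and no smoothness. It essentially contains our Theorem~\ref{thm:main} when all $n-1$ principal curvatures of $\Sigma$ are nonzero. Related rigidity results concern shadow boundaries \citep{zawalski} and heat flow \citep{ohta}. Here we treat analytic families of hyperplanes of any dimension, down to a single curve, and we derive the consequences for the dynamics.

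We use two arguments. For families with at least two parameters, the projections define a parallel transport that preserves the norm, and we follow the idea of the Cartan--Norden theorem \citep{nomizu}. Along a curve this transport has no curvature. There we use instead the symmetry of the Hessian of the norm at a vector lying in several of the hyperplanes.

\section{Mathematical preliminaries and background}
\subsection{Filippov systems and incremental stability}
Let $U\subseteq\R^n$ be open, $n\geq2$. Let $H:U\to\R$ have nonzero gradient $\nabla H$, a row vector, on $\Sigma:=\{H=0\}$, and put $\mathcal S^\pm:=\{\pm H>0\}$. We consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+u(t),\qquad f=f^\pm\ \text{ in }\mathcal S^\pm,
\end{equation}
with $u$ piecewise continuous. Solutions are taken in the sense of Filippov, so that on $\Sigma$ the field $f$ may take any value $f^\lambda:=(1-\lambda)f^++\lambda f^-$ with $\lambda\in[0,1]$. We write $\Delta f:=f^+-f^-$, $T_x:=\ker\nabla H(x)$ and $\Sigma_0:=\{x\in\Sigma:\Delta f(x)\neq0\}$.

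\emph{Throughout the paper, $H$ and $f^\pm$ are real analytic in $U$, $\Sigma$ is connected and $\Sigma_0$ is not empty.} Thus $\Sigma_0$ is open and dense in $\Sigma$.

\begin{definition}
For a given input $u$, system \eqref{eq:sys} is \emph{incrementally exponentially stable} (IES) with rate $c>0$ if there is a constant $K$ such that any two solutions satisfy
\begin{equation}\label{eq:ies}
|x(t)-y(t)|_2\leq Ke^{-c(t-t_0)}|x(t_0)-y(t_0)|_2
\end{equation}
for all $t\geq t_0$ for which they are defined.
\end{definition}

Let $|\cdot|$ be a norm, with induced norm $\|\cdot\|$ and matrix measure $\mu(A):=\lim_{s\to0^+}(\|I+sA\|-1)/s$. The sufficient conditions of \citet[Theorem~6]{fiore} are
\begin{align}
\mu\big(Df^\pm(x)\big)&\leq-c, &&x\in\bar{\mathcal S}^\pm,\label{eq:modes}\\
\mu\big(\Delta f(x)\,\nabla H(x)\big)&=0, &&x\in\Sigma.\label{eq:jump}
\end{align}
By their Lemma~1, \eqref{eq:jump} holds in the Euclidean norm $|v|_P:=(v^TPv)^{1/2}$, $P=P^T>0$, if and only if
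\begin{equation}\label{eq:grad}
P\,\Delta f(x)=-a(x)\nabla H(x)^T,\quad a(x)\geq0,\quad x\in\Sigma.
\end{equation}
We call $\Delta f$ a \emph{gradient jump} if such a constant $P$ exists.

\begin{definition}
The \emph{type} of the system is the triple $(p,q,d)$. Here $p$ and $q$ are the dimensions of the spans of $\{\nabla H(x)\}_{x\in\Sigma}$ and $\{\Delta f(x)\}_{x\in\Sigma}$, and $d$ is the largest number of nonzero principal curvatures at a point of $\Sigma$. The type is \emph{rigid} if
\begin{enumerate}
\item[(R1)] $d\geq2$ and $q\geq2$, or
\item[(R2)] $\min\{p,q\}\geq3$ and $\max\{p,q\}\geq4$.
\end{enumerate}
\end{definition}
By analyticity, every nonempty open subset of $\Sigma$ has the same type. A gradient jump has $p=q$.

\subsection{Matrix measures and projections}
We call the jump \emph{attractive} if $\nabla H\,\Delta f<0$ on $\Sigma_0$. In that case we define, on $\Sigma_0$,
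\[
h:=\nabla H,\qquad b:=\frac{\Delta f}{\nabla H\,\Delta f},\qquad \Pi:=I-bh .
\]
Then $hb=1$, and $\Pi(x)$ projects onto $T_x$ along $\Delta f(x)$.

\begin{lem}\label{lem:proj}
Condition \eqref{eq:jump} holds if and only if the jump is attractive and $\|\Pi(x)\|\leq1$ on $\Sigma_0$. For an attractive jump, such a norm exists if and only if the finite products of the $\Pi(x)$ form a bounded set.
\end{lem}
\begin{pf*}{Proof.}
Recall that $\mu(A)\leq0$ if and only if $\|e^{tA}\|\leq1$ for all $t\geq0$. The matrix $A=\Delta f\,\nabla H$ is singular, so $\mu(A)\geq0$. It satisfies $A^2=\nu A$ with $\nu=\nabla H\Delta f$. If $A\neq0$ and $\nu\geq0$, then $e^{tA}$ is unbounded. If $\nu<0$, then $e^{tA}=e^{\nu t}I+(1-e^{\nu t})\Pi$. This proves the first claim. For the second, take $|v|:=\sup_M|Mv|_2$ over all products $M$, including $I$.
\end{pf*}

\begin{lem}\label{lem:gram}
Let $\|I-b_ih_i\|\leq1$ for $i=1,\dots,m$, where the columns $b_i$ are independent and so are the rows $h_i$. Then $\Gamma=[h_ib_j]$ has no eigenvalue in $(-\infty,0]$.
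\end{lem}
\begin{pf*}{Proof.}
Let $B$ have columns $b_i$ and $C$ have rows $h_i$. Then $\Gamma=CB$, and the average $A=I-BC/m$ has $\|A\|\leq1$. Let $\Gamma z=\kappa z$, $z\neq0$. If $\kappa<0$, then $Bz$ is an eigenvector of $A$ with eigenvalue $1-\kappa/m>1$. If $\kappa=0$, choose $w$ with $Cw=z$. Then $A^kw=w-kBz/m$ is unbounded.
\end{pf*}

The next lemma is a standard trace argument \citep[cf.][]{radjavi}. We denote the spectral radius by $\rho$.

\begin{lem}\label{lem:trace}
Let $\mathcal G\ni I$ be a semigroup of matrices with no invariant subspace other than $0$ and $\R^n$. Let $E\in\mathcal G$, $E\neq0$. If $\rho(EM)\leq1$ for all $M\in\mathcal G$, then $\mathcal G$ is bounded.
\end{lem}
\begin{pf*}{Proof.}
The algebra $\mathcal A$ spanned by $\mathcal G$ acts irreducibly, so it is simple by Wedderburn's theorem. Hence $\mathcal GE\mathcal G$ spans $\mathcal A$. The form $\mathrm{tr}(AB)$ is nondegenerate on $\mathcal A$, because its radical is an ideal not containing $I$. For $M,M_1,M_2\in\mathcal G$ we have $|\mathrm{tr}(MM_1EM_2)|=|\mathrm{tr}(EM_2MM_1)|\leq n$. So a spanning set of linear functionals on $\mathcal A$ is bounded on $\mathcal G$.
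\end{pf*}

\begin{remark}\label{rem:irr}
If $p=q=n$, the projections $\Pi(x)$ over any nonempty open subset of $\Sigma_0$ have no common invariant subspace other than $0$ and $\R^n$. Indeed, if such a subspace contains $v\neq0$, it contains $b(x)$ on the nonempty open set where $h(x)v\neq0$.
\end{remark}

\subsection{Two facts from analysis}
No smoothness of the norm is assumed. We rely on Alexandrov's theorem in the following form \citep[Theorems~13.2 and~13.51]{rockafellar}.

\begin{theorem}\label{thm:alex}
At almost every $v$, a finite convex function on a Euclidean space has a gradient $\xi$, and there is a symmetric matrix $Z$ such that every subgradient at $v+w$ equals $\xi+Zw+o(|w|)$.
\end{theorem}

We also recall that $m$ linearly independent analytic functions on an interval have a Wronskian that is not identically zero. On a short interval around a point where it is nonzero, Rolle's theorem shows that every nontrivial combination has at most $m-1$ zeros, counted with multiplicity. We call this the \emph{Chebyshev property}.

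\section{Rigidity of the jump condition}
In this section we prove our main result and show that its hypothesis on the type cannot be weakened.

\begin{theorem}\label{thm:main}
Let the system be of rigid type, and let \eqref{eq:jump} hold in some norm $|\cdot|$.
\begin{enumerate}
\item[(a)] $\Delta f$ is a gradient jump. In particular, $p=q$.
\item[(b)] If $d\geq2$ and $p=n$, then for any $P$ satisfying \eqref{eq:grad} the ratio $|v|/|v|_P$ is constant over all nonzero $v\in\bigcup_{x\in\Sigma}T_x$.
\end{enumerate}
\end{theorem}

Until the end of the proof we assume \eqref{eq:jump}. For part (a) it suffices to find $P>0$ with $Pb$ parallel to $h^T$ on some open patch $\Omega\subset\Sigma_0$. Then $P\Delta f$ is parallel to $\nabla H^T$ on all of $\Sigma$ by analyticity, and $a\geq0$ because the jump is attractive.

\subsection{Manifolds curved in two directions}
Along a smooth path $x(t)$ in $\Sigma_0$, the equation
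\begin{equation}\label{eq:transport}
\dot v=-b\,\dot h\,v
\end{equation}
preserves the relation $hv=0$. It defines a \emph{parallel transport} between the spaces $T_x$, with covariant derivative $\nabla_Xv:=\Pi\,\partial_Xv$. For a coordinate vector field $X$ on $\Sigma$ put
\[
\beta_X:=\Pi\,\partial_Xb\in T_x,\qquad \gamma_X:=(\partial_Xh)|_{T_x}.
\]
The rank of $X\mapsto\gamma_X$ is the number of nonzero principal curvatures. Since $\nabla_Yv=\partial_Yv+b\,\gamma_Y(v)$, the curvature of $\nabla$ is
\begin{equation}\label{eq:curv}
R_x(X,Y)=\beta_X\gamma_Y-\beta_Y\gamma_X .
\end{equation}

\begin{lem}\label{lem:iso}
Parallel transport preserves $|\cdot|$, and each $R_x(X,Y)$ generates isometries of $(T_x,|\cdot|)$.
\end{lem}
\begin{pf*}{Proof.}
By \eqref{eq:transport}, $v(t+s)=\Pi(x(t+s))v(t)+o(s)$. Thus $|v(t+s)|\leq|v(t)|+o(s)$ for $s$ of either sign, and the Lipschitz function $|v(t)|$ has zero derivative almost everywhere. The holonomy group therefore consists of isometries. Its Lie algebra contains the curvature operators \citep[Chapter~II]{kobayashi}.
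\end{pf*}

\begin{proposition}\label{prop:R1}
Under (R1), $\Delta f$ is a gradient jump.
\end{proposition}
\begin{pf*}{Proof.}
Let $\Omega\subset\Sigma_0$ be a coordinate ball on which $X\mapsto\gamma_X$ has rank at least two. Let $Q_x$ be the inner product on $T_x$ whose unit ball is the ellipsoid of largest volume inside the unit ball of $(T_x,|\cdot|)$. This ellipsoid is unique, so isometries preserve it. By Lemma~\ref{lem:iso}, $Q$ is parallel, hence smooth, and \eqref{eq:curv} is $Q$-skew. That is,
\[
Q(\beta_X,v)\,\gamma_Y(v)=Q(\beta_Y,v)\,\gamma_X(v),\qquad v\in T_x .
\]
Taking $\gamma_X,\gamma_Y$ independent and comparing linear factors gives $Q(\beta_X,\cdot)=\sigma\gamma_X$ for a scalar $\sigma$. Keeping this $X$ and letting $Y$ be arbitrary gives $Q(\beta_Y,\cdot)=\sigma\gamma_Y$ for all $Y$. The function $\sigma(x)$ is smooth.

Define a symmetric matrix $P(x)$ by
\[
v^TPw:=Q(\Pi v,\Pi w)+\sigma\,(hv)(hw),
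\]
so that $Pb=\sigma h^T$. We claim that $P$ is constant. Let $v,w$ be smooth fields with values in $T_x$. Since $Q$ is parallel, $v^T(\partial_XP)w=0$. Differentiating $v^TPb=0$ gives
\[
v^T(\partial_XP)b=\sigma\gamma_X(v)-Q(v,\beta_X)=0 .
\]
Hence $\partial_XP=\omega_X\,h^Th$ for a scalar $\omega_X$. Multiplying $\partial_Y\partial_XP=\partial_X\partial_YP$ by $v^T$ on the left and $b$ on the right, we get $\omega_X\gamma_Y=\omega_Y\gamma_X$. The rank is at least two, so $\omega=0$.

As $P$ is positive definite on each $T_x$, it remains to show that $\sigma>0$. If $\sigma$ vanishes somewhere, then $P$ is singular. Then $\sigma\equiv0$ and every $b(x)$ spans $\ker P$, contradicting $q\geq2$. Suppose that $\sigma<0$ on $\Omega$, and choose two points with independent $b_1,b_2$. Then $h_1,h_2$ are independent as well. On the span of $b_1,b_2$, the form $P$ is negative at $b_1$ and positive on the line $h_1v=0$. So its Gram matrix $[\sigma_ih_ib_j]$ has negative determinant. Hence $[h_ib_j]$ has a negative eigenvalue, contrary to Lemma~\ref{lem:gram}.
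\end{pf*}

\subsection{Curves of hyperplanes}
\begin{proposition}\label{prop:R2}
Under (R2), $\Delta f$ is a gradient jump.
\end{proposition}
\begin{pf*}{Proof.}
We use only that $b,h$ are analytic, $hb=1$ and $\|I-bh\|\leq1$. Transposing and passing to the dual norm exchanges $b$ and $h$, and replaces $P$ by $P^{-1}$ in the conclusion. So we may assume $p\geq q\geq3$.

Let $\mathcal B$ be the span of the $b(x)$, and put $k(x,y):=h(x)b(y)$. Choose a patch $\Omega$, analytically diffeomorphic to $\R^{n-1}$, with $k>0$ on $\Omega\times\Omega$. We shall show that $p=q$ and that, for $x,y,z\in\Omega$,
\begin{equation}\label{eq:cycle}
k(x,y)k(y,z)k(z,x)=k(y,x)k(z,y)k(x,z).
\end{equation}
Take a polynomial curve in the chart that passes through $x,y,z$ and through enough other points for $h$ and $b$ to have their full spans along it. We write $h(t)$, $b(t)$ and $k(s,t)$ for the restrictions to this curve.

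\emph{Step 1: a vector in $q-1$ hyperplanes.}
Choose an interval $\mathcal I$ on which the components of $h$, and those of $b$, span spaces with the Chebyshev property. Any $q$ points of $\mathcal I$ then give independent $b$'s and independent $h$'s. By Lemma~\ref{lem:gram}, the functions $h(\cdot)v$, $v\in\mathcal B$, form a space of dimension $q$. Shrink $\mathcal I$ so that this space has the Chebyshev property too.

Fix distinct $t_1,\dots,t_{q-1}\in\mathcal I$ and a nonzero $v_0\in\mathcal B$ with $h(t_i)v_0=0$ for all $i$. These zeros are simple. For $v\in\R^n$ near $v_0$ they continue to zeros $\tau_i(v)$ of $h(\cdot)v$, with
\[
d\tau_i=-h(\tau_i)/\big(h'(\tau_i)v\big).
\]
In particular, $\tau=(\tau_1,\dots,\tau_{q-1})$ is a submersion.

\emph{Step 2: the Hessian of the norm.}
Since $\Pi(\tau_i(v))$ maps the line $v+\R\,b(\tau_i(v))$ to $v$, the norm is minimal on that line at $v$. So, for every $v$ near $v_0$, some subgradient at $v$ is orthogonal to $b(\tau_i(v))$. Let $v$ be a point as in Theorem~\ref{thm:alex}. Applying this fact at $v+w$ and expanding to first order in $w$ gives $\xi^Tb(\tau_i)=0$ and
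\[
Zb(\tau_i)=\alpha_i\,h(\tau_i)^T,\qquad \alpha_i:=\frac{\xi^Tb'(\tau_i)}{h'(\tau_i)v}.
\]
The symmetry of $Z$ now yields
\begin{equation}\label{eq:balance}
\alpha_i\,k(\tau_i,\tau_j)=\alpha_j\,k(\tau_j,\tau_i).
\end{equation}
Moreover $\xi^Tv_0\geq|v|-|v-v_0|>0$, so $\xi^Tb(\cdot)$ is not identically zero. By the Chebyshev property, its $q-1$ zeros $\tau_i$ are simple and determine it up to a factor. Hence $\alpha_i\neq0$, and $\xi^Tb'(\tau_1)/\xi^Tb'(\tau_2)$ is a continuous function of $\tau$ alone.

\emph{Step 3: $p=q$.}
By \eqref{eq:balance}, the ratio $h'(\tau_1)v/h'(\tau_2)v$ equals a continuous function of $\tau(v)$ for almost every $v$ near $v_0$. By continuity this holds for every such $v$. On $\bigcap_i\ker h(t_i)$ the map $\tau$ is constant near $v_0$, and therefore so is the ratio. It follows that the $q+1$ rows
\[
h(t_1),\ \dots,\ h(t_{q-1}),\ h'(t_1),\ h'(t_2)
\]
are dependent. If $p\geq q+1$, this contradicts the Chebyshev property. Hence $p=q\geq4$.

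\emph{Step 4: the cycle identity.}
There are now at least three zeros $\tau_i$. Multiplying \eqref{eq:balance} over the pairs $(1,2),(2,3),(3,1)$ and cancelling the $\alpha_i$ proves \eqref{eq:cycle} at $(\tau_1,\tau_2,\tau_3)(v)$. This holds for almost every $v$ near $v_0$, hence for every such $v$. These triples fill an open set. By analyticity, \eqref{eq:cycle} holds along the whole curve, and so at $x,y,z$.

\emph{Step 5: construction of $P$.}
As in Kolmogorov's criterion for reversibility, fix $x_0$ and put $\sigma(x):=k(x_0,x)/k(x,x_0)>0$. By \eqref{eq:cycle}, $\sigma(x)k(x,y)$ is symmetric in $x$ and $y$. Choose $x_1,\dots,x_q$ with independent $b(x_i)$ and independent $h(x_i)$. The matrix $\Gamma=[k(x_i,x_j)]$ is the product of a positive diagonal matrix and the symmetric matrix $[\sigma(x_i)k(x_i,x_j)]$. By Lemma~\ref{lem:gram}, the latter is positive definite. Also $\R^n=\mathcal B\oplus\mathcal N$, where $\mathcal N:=\bigcap_x\ker h(x)$, because $\Gamma$ is nonsingular and $p=q$.

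Let $P>0$ have this Gram matrix on the $b(x_i)$ and make $\mathcal N$ orthogonal to $\mathcal B$. Then $Pb(x_i)=\sigma(x_i)h(x_i)^T$. For any $x\in\Omega$,
\[
b(x)^TPb(x_i)=\sigma(x_i)k(x_i,x)=\sigma(x)h(x)b(x_i).
\]
Both $b(x)^TP$ and $h(x)$ vanish on $\mathcal N$, so $Pb(x)=\sigma(x)h(x)^T$.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Part (a) follows from Propositions~\ref{prop:R1} and~\ref{prop:R2}. For (b), choose coordinates with $P=I$. Then $b=\sigma h^T$ with $\sigma>0$, and $\beta_X=\sigma\gamma_X^T$. Let $\Omega$ be an analytic coordinate ball as in Proposition~\ref{prop:R1}, with centre $x_0$. Let $\phi_x:T_{x_0}\to T_x$ be the transport along its radii. The maps
\[
J:=\phi_x^{-1}R_x(X,Y)\,\phi_x
\]
depend analytically on $(x,X,Y)$ and have rank at most two. By Lemma~\ref{lem:iso}, applied to both norms, they are skew-symmetric and generate isometries of $(T_{x_0},|\cdot|)$.

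Their common kernel is zero. Indeed, let $w$ lie in it. By \eqref{eq:curv} and the rank condition, $\gamma_X(\phi_xw)=0$ for all $x$ and $X$. Then \eqref{eq:transport} gives $\phi_xw=w$. So $h(x)w=0$ on $\Omega$, and $w=0$ because $p=n$.

Apply Theorem~\ref{thm:alex} to the norm restricted to $T_{x_0}$, at a point $v\neq0$. Invariance under $e^{tJ}$ gives $\xi^TJv=0$ and $J\xi=ZJv$. Suppose $Jv\neq0$. As $J$ is skew of rank two, the first identity gives $J\xi=\kappa Jv$ for a scalar $\kappa$. By the second, $\kappa$ is an eigenvalue of $Z$. Being continuous in $(x,X,Y)$, it is constant on an open set. By analyticity $J(\xi-\kappa v)=0$ for all $J$, and so $\xi=\kappa v$.

The gradient is thus radial almost everywhere, and $|v|/|v|_2$ is constant on $T_{x_0}\setminus\{0\}$. Since $n\geq3$, any two tangent hyperplanes share a nonzero vector, so the constant does not depend on $x_0$. The admissible $x_0$ are dense in $\Sigma$, and (b) follows by continuity.
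\end{pf*}

\subsection{The remaining types}
The types that are not rigid are those with $p=1$, those with $q=1$, those with $d=1$ and $\min\{p,q\}=2$, and $(3,3,1)$. For $p=q=1$, every attractive jump is trivially a gradient jump.

\begin{proposition}\label{prop:sharp}
For every other type that occurs and is not rigid, there is a system of that type, on a small open set $U$, that satisfies \eqref{eq:modes} and \eqref{eq:jump} in some norm and whose jump is not a gradient jump.
\end{proposition}

The proof consists of the three examples below. Only \eqref{eq:jump} needs checking, since \eqref{eq:modes} then holds locally for $f^\pm=-gx\pm\Delta f/2$ with $g$ large.

\paragraph*{Example 1}
Let $p=1$, and rescale so that $h$ is constant. Consider any attractive jump near a point $x_0\in\Sigma_0$, and take $L>\sup_x|b(x)-b(x_0)|_2$. Since $\Pi(x)v=\Pi(x_0)v+(b(x_0)-b(x))hv$, all the $\Pi(x)$ are nonexpansive in
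\begin{equation}\label{eq:flat}
|v|:=|\Pi(x_0)v|_2+L|hv|.
\end{equation}
The case $q=1$ follows by transposition. In both cases $p\neq q$ excludes a gradient jump.

For $d=1$, we start from analytic curves $h(t),b(t)$ near $t=0$ with $hb=1$. Put $T_0:=\ker h(0)$, $\beta:=\Pi(0)b'(0)$ and $\gamma:=h'(0)|_{T_0}$, and assume $\gamma\neq0$. Such curves always come from a system. Indeed, solve $h'(t)x=t$ for $t=t(x)$ near $x=0$, and set
\[
H(x):=h(t(x))x-\tfrac12t(x)^2,\qquad \Delta f(x):=-b(t(x)).
\]
Then $\nabla H=h(t(x))$, and $t|_\Sigma$ is a submersion at $0$.

Let $\phi_t$ be the transport \eqref{eq:transport} from $0$ to $t$, and put $G(s,t):=\phi_s^{-1}\Pi(s)\phi_t$ on $T_0$. We have $G(s,s)=I$ and $\partial_tG=-\phi_s^{-1}\Pi(s)b(t)h'(t)\phi_t$. Since $\Pi(s)b(t)=(t-s)(\beta+o(1))$, it follows that
\begin{equation}\label{eq:G}
G(s,t)=I-\tfrac12(s-t)^2\big(\beta\gamma+o(1)\big)
\end{equation}
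as $s,t\to0$. The products of the $\Pi(t)$ are bounded if those of the $G(s,t)$ are, and then Lemma~\ref{lem:proj} supplies the norm.

\paragraph*{Example 2}
Let $p=2$ and $\gamma\beta>0$. Every $h(t)$ vanishes on $\ker\gamma$, so $G$ fixes this space pointwise. Hence $G=I-\frac12(s-t)^2\tilde\beta\gamma$ with $\tilde\beta\to\beta$. For small $s,t$, this is a convex combination of $I$ and a projection onto $\ker\gamma$. So all the $G(s,t)$ are nonexpansive in one norm of the form \eqref{eq:flat} on $T_0$.

For $q>2$, take $h=(1,t,0,\dots,0)$ and $b$ parallel to $(1,t,\dots,t^{q-1})^T$. Transposition covers $q=2<p$. For $p=q=2$, take $h=(1,t)$ and $b$ parallel to $(1,t+t^3)^T$. This is not a gradient jump, since $t$ is not a fractional linear function of $t+t^3$.

\paragraph*{Example 3}
For the type $(3,3,1)$ we use the classical fact that a plane cubic has a curve of reducible polar conics \citep[Chapter~3]{dolgachev}. Let $r:=\sqrt{1+3t^2+t^4}$ and
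\begin{align*}
F(v)&:=v_3^3+3v_3(v_1^2+v_2^2)+v_1^3,\\
h(t)&:=(1,\,-t,\,1+t^2-r),\\
\tilde b(t)&:=(1+t^2,\,-tr,\,-t^2)^T,\qquad b:=\tilde b/(h\tilde b).
\end{align*}
Both curves span three dimensions. If $P\tilde b$ were parallel to $h^T$, then $(P\tilde b)_2+t(P\tilde b)_1\equiv0$. Each $(P\tilde b)_i$ is a combination of $1$, $t^2$ and $tr$, and $r$ is not a rational function. So the first two rows of $P$ would vanish, and the jump is not a gradient jump.

Direct expansion gives
\[
\tfrac13\nabla F(v)\,\tilde b=\big(v_1+(1+t^2)v_3\big)^2-(tv_2+rv_3)^2,
\]
which vanishes when $h(t)v=0$. Hence $F$ is preserved by $\phi_t$. It is also stationary in the direction $b(s)$ at every point of $\ker h(s)$.

Here $T_0=\{v_1=0\}$ and $\beta\gamma v=(0,v_2,0)^T$. For small $s,t$, a vector $v\in T_0$ and its image $w=G(s,t)v$ satisfy the following.
\begin{enumerate}
\item[(i)] If $|v_2|\leq2|v_3|$, then $|F(w)|\leq|F(v)|$. To see this, normalize $v_3=1$. Near $v$, the second derivative of $F$ along $b(s)$ is close to $6$. Therefore $0<F(w)=F(\Pi(s)\phi_tv)\leq F(\phi_tv)=F(v)$.
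\item[(ii)] If $|v_3|\leq3|v_2|$, then $|w_2|\leq|v_2|$, by \eqref{eq:G}.
\end{enumerate}
Let $W(v):=\max\{|F(v)|^{1/3},2|v_2|\}$, which is comparable to $|v|_2$ on $T_0$. If the first entry attains $W(w)$, then $|w_2|\leq|w_3|$, and (i) applies because $G$ is close to $I$. Otherwise $|w_3|\leq2|w_2|$, and (ii) applies. In both cases $W(w)\leq W(v)$. So the products of the $G(s,t)$ are bounded, which completes the proof of Proposition~\ref{prop:sharp}.

\section{Application to periodically forced systems}
We now take $U=\R^n$ and show that Theorem~\ref{thm:main} restricts the dynamics, whichever method is used to analyse them. We first need two lemmas.

\begin{lem}\label{lem:attr}
If \eqref{eq:sys} is IES for every constant input, then the jump is attractive.
\end{lem}
\begin{pf*}{Proof.}
Suppose that $\nabla H\Delta f\geq0$ at $x_0\in\Sigma_0$. For $u=-f^+(x_0)$, the point $x_0$ is a constant solution. Start a solution $y$ at distance $O(\varepsilon)$ from it, with $H(y(0))=-\varepsilon$. While $y\in\mathcal S^-$ we have $\dot y=-\Delta f(x_0)+O(\varepsilon+t)$, so $H(y(t))\leq-\varepsilon+O(\varepsilon t+t^2)$. Thus $y$ stays in $\mathcal S^-$ up to $t=\varepsilon^{2/3}$. Its distance from $x_0$ is then of order $\varepsilon^{2/3}$, contradicting \eqref{eq:ies}.
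\end{pf*}

\begin{lem}\label{lem:real}
Let the jump be attractive. Let $M$ be a finite product of factors $\Pi(x)$, $x\in\Sigma_0$, and $e^{\tau Df^+(z)}$, $z\in\mathcal S^+$, $\tau>0$. Let $\theta$ be the sum of the $\tau$'s. For small $\delta>0$ there are an input and a solution $y$, both of period $\theta+O(\delta)$, such that solutions starting at $y(0)+v$ return after one period to
\[
y(0)+M_\delta v+O(|v|^2),
\]
and $M_\delta\to M$ as $\delta\to0$. The same holds with $f^-$ and $\mathcal S^-$.
\end{lem}
\begin{pf*}{Proof.}
Every component of $\mathcal S^+$ borders the connected manifold $\Sigma$, so $\mathcal S^+$ is connected. Join the points occurring in $M$ cyclically, in the order in which the factors act, by smooth arcs. Take the arcs with interiors in $\mathcal S^+$ and transversal to $\Sigma$ at their ends. Let $y$ run through each arc in time $\delta$, rest for time $\tau$ at each $z$, and rest for time $\delta$ at each $x$. The period starts in the middle of the arc leading to the first point. During a rest at $x\in\Sigma_0$ put $u=-f^\lambda(x)$, with a fixed $\lambda\in(0,1)$. At all other times put $u=\dot y-f^+(y)$.

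During a rest at $x$, the fields on the two sides are close to $\lambda\Delta f(x)$ and $(\lambda-1)\Delta f(x)$, and both point towards $\Sigma$. A solution starting at $x+v$ reaches $\Sigma$ in time $O(|v|)$, at the point $x+\Pi(x)v+O(|v|^2)$. It then follows a smooth sliding field that vanishes at $x$. So the rest contributes the factor $(I+O(\delta))\Pi(x)$, and it leaves all nearby solutions on $\Sigma$.

At the start of the next arc $f^++u$ points into $\mathcal S^+$. So does $f^-+u$, because the jump is attractive. Nearby solutions therefore follow $f^++u$. Each arc contributes $I+O(\delta)$, and each rest at $z$ contributes $e^{\tau Df^+(z)}$. If an arc ends at $x\in\Sigma_0$, nearby solutions may meet $\Sigma$ during its last $O(|v|)$ time units. Up to $O(|v|^2)$, this adds a multiple of $\Delta f(x)$ of size $O(|v|)$, which the next factor $\Pi(x)$ removes.
\end{pf*}

Suppose that \eqref{eq:ies} holds for these inputs. Iterating the period map and letting $v\to0$ gives $\|M_\delta^k\|_2\leq Ke^{-ck(\theta+O(\delta))}$. Letting $k\to\infty$ and then $\delta\to0$, we obtain
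\begin{equation}\label{eq:rho}
\rho(M)\leq e^{-c\theta}.
\end{equation}
If $K$ does not depend on the input, we also get $\|M\|_2\leq K$. Lemmas~\ref{lem:attr} and~\ref{lem:proj} and Theorem~\ref{thm:main} then give the following.

\begin{proposition}
If a system of rigid type is IES for every periodic input, with the same constant $K$, then $\Delta f$ is a gradient jump.
\end{proposition}

Under spanning hypotheses no uniformity in $K$ is needed, and we obtain a complete characterization.

\begin{theorem}\label{thm:lmi}
Let $d\geq2$ and $p=q=n$, and let $\bigcup_{x\in\Sigma}T_x$ be dense in $\R^n$. For each $c>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every periodic input, \eqref{eq:sys} is IES with rate $c$, where $K$ may depend on the input.
\item[(ii)] Conditions \eqref{eq:modes} and \eqref{eq:jump} hold in some norm.
\item[(iii)] Some $P=P^T>0$ satisfies \eqref{eq:grad} and
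\[
P\,Df^\pm(x)+Df^\pm(x)^TP\leq-2cP,\qquad x\in\mathcal S^\pm .
\]
\end{enumerate}
The equivalence holds in particular whenever $n\geq3$, $\Sigma$ is compact and $\Delta f$ does not vanish on $\Sigma$.
\end{theorem}
\begin{pf*}{Proof.}
Statement (iii) is (ii) for the norm $|\cdot|_P$. By Theorem~\ref{thm:main} and density, any norm satisfying \eqref{eq:jump} is a multiple of $|\cdot|_P$, for any solution $P$ of \eqref{eq:grad}, and such a solution then exists. So (ii) and (iii) are equivalent.

Assume (iii). Let $x,y\notin\Sigma$ and $v=x-y$. By analyticity, the segment from $y$ to $x$ meets $\Sigma$ finitely often. Between these points, $s\mapsto v^TPf(y+sv)$ has derivative at most $-c|v|_P^2$. At a crossing it jumps by $-a\,|\nabla H\,v|\leq0$. Hence
\[
(x-y)^TP\big(f(x)-f(y)\big)\leq-c\,|x-y|_P^2 .
\]
This passes to limits and convex combinations, and so to all Filippov values. Therefore $|x(t)-y(t)|_P$ decays at rate $c$ for every input, which proves (i).

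Assume (i). By Lemma~\ref{lem:attr}, the jump is attractive. Let $\mathcal G^\pm$ be the semigroup generated by $I$, the $\Pi(x)$, and the matrices $e^{\tau(Df^\pm(z)+cI)}$ with $z\in\mathcal S^\pm$ and $\tau>0$. By \eqref{eq:rho}, its elements have spectral radius at most one. It is bounded by Remark~\ref{rem:irr} and Lemma~\ref{lem:trace} with $E=I$. The norm $|v|_\pm:=\sup_{M\in\mathcal G^\pm}|Mv|_2$ therefore satisfies \eqref{eq:jump}, as well as \eqref{eq:modes} for the mode $f^\pm$. By the first paragraph, $|\cdot|_+$ and $|\cdot|_-$ are multiples of the same $|\cdot|_P$. This proves (iii).

Finally, let $\Sigma$ be compact and $n\geq3$. Maximizing a linear function over $\Sigma$ shows that every nonzero row vector is a multiple of some $\nabla H(x)$. So $p=n$, the $T_x$ cover $\R^n$, and $d=n-1$ by Sard's theorem. Each of (i)--(iii) makes the jump attractive. If $\Delta f$ does not vanish, no nonzero row can then annihilate all the jumps, and $q=n$.
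\end{pf*}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:lmi}, \eqref{eq:grad} determines $P$ up to a factor. No search over norms is left: $P$ is read off the jump, and the best rate is read off the two Jacobians.
\end{remark}

\subsection{Small errors in the state}
The inputs in Lemma~\ref{lem:real} are large. We now show that small disturbances suffice when they enter the argument of the vector field,
\begin{equation}\label{eq:noise}
\dot x=f\big(x+e(t)\big).
\end{equation}
We call $x^*\in\Sigma_0$ a \emph{regular pseudo-equilibrium} if $f^{\lambda^*}(x^*)=0$ for some $\lambda^*\in(0,1)$, and $(x,\lambda)\mapsto f^\lambda(x)$ is a local diffeomorphism from $\Sigma\times(0,1)$ to $\R^n$ at $(x^*,\lambda^*)$.

\begin{theorem}\label{thm:noise}
Let the type be rigid with $p=q=n$. Let the jump be attractive but not a gradient jump, and let $x^*$ be a regular pseudo-equilibrium. Then for every $\eta>0$ there is a periodic Lipschitz function $e$, with $\sup|e|_2\leq\eta$, such that \eqref{eq:noise} has an unstable periodic solution within distance $\eta$ of $x^*$.
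\end{theorem}
\begin{pf*}{Proof.}
Take a ball about $x^*$ of radius less than $\eta/4$ that meets $\mathcal S^+$ in a connected set and $\Sigma$ in a connected set $\Omega\subset\Sigma_0$. The products of the $\Pi(x)$, $x\in\Omega$, are unbounded. Otherwise Theorem~\ref{thm:main} would give \eqref{eq:grad} on $\Omega$, and hence on $\Sigma$. By Remark~\ref{rem:irr} and Lemma~\ref{lem:trace}, one such product $M$, with leftmost factor $\Pi(x^*)$, has $\rho(M)>1$.

Carry out the construction of Lemma~\ref{lem:real} inside the ball, with one change. For $w$ in a small closed ball about $0$, let $(x_w,\lambda_w)$ solve $f^{\lambda_w}(x_w)=w$. Let the last rest take place at $x_w$, with weight $\lambda_w$, and last for time $\sqrt\delta$. Let the two adjacent arcs depend smoothly on $w$.

The function $\dot y-u$ takes Filippov values of $f$, so it is bounded independently of $\delta$. Its integral over the remainder of the period is a continuous function $\psi(w)=O(\delta)$. For small $\delta$, Brouwer's theorem gives a $w$ with $w=-\psi(w)/\sqrt\delta$. For this choice $\dot y-u$ has zero mean, and hence so has $u$.

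Thus $e(t):=\int_0^tu$ is periodic, and $e(t)=y(t)-y(0)+O(\sqrt\delta)$. Subtracting $e$ maps the solutions of \eqref{eq:sys} onto those of \eqref{eq:noise}. The periodic solution $y-e$ equals $y(0)+O(\sqrt\delta)$, so both size bounds hold for small $\delta$. Since $w\to0$, we still have $M_\delta\to M$, and $\rho(M_\delta)>1$ for small $\delta$. A fixed point with such a linear part and a quadratic remainder is unstable \citep[Theorem~5.1.5]{henry}.
\end{pf*}

\paragraph*{Example 4}
In $\R^3$ let $H=x_3+x_1x_2$ and
\[
f(x)=-gx-L\,\nabla H(x)^T\,\mathrm{sgn}\,H(x),
\]
with $g>0$ and $L+L^T>0$. The type is $(3,3,2)$ and the jump is attractive. Every $v$ with $(v_1,v_2)\neq0$ is tangent to $\Sigma$ somewhere. Condition \eqref{eq:grad} makes every vector $(x_2,x_1,1)^T$ an eigenvector of $PL$. So it holds if and only if $L$ is symmetric and $P$ is a positive multiple of $L^{-1}$.

For $L=I$, Theorem~\ref{thm:lmi} shows that the system is IES with rate $c$ under all periodic inputs exactly when $c\leq g-1$.

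Now let $L$ have an arbitrarily small nonzero skew part. For $g>\|L\|_2$, both modes still contract at rate $g-\|L\|_2$. The origin is an exponentially stable regular pseudo-equilibrium. Nevertheless no norm satisfies \eqref{eq:jump}. By Theorem~\ref{thm:noise}, arbitrarily small periodic errors create unstable oscillations near the origin, however large the gain $g$ is.

\section{Conclusions}
We determined the types of analytic bimodal Filippov systems for which the jump condition in an arbitrary norm implies the Euclidean one. Non-Euclidean norms admit additional jumps only when the normals or the jumps span at most two dimensions, or in the single type $(3,3,1)$. For that type we gave an example, but not a classification. For sufficiently curved manifolds with spanning jumps, the conditions of \citet{fiore} proved necessary as well as sufficient for incremental stability under all periodic inputs, and they reduce to a linear matrix inequality. These results concern constant norms and disturbances of unrestricted speed. State-dependent metrics may still certify convergence for a fixed input, or under a bound on the inputs, and finding the largest admissible bound is a natural next problem.

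\end{document}
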